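# Hölder selections of convex set-valued mappings, the critical exponent 1/3, and applications to set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local selections of set-valued mappings with closed convex graph between Banach spaces, at interior points of the domain. Hölder selections are known to exist when the range space is superreflexive. We prove that the converse is true for exponents above $1/3$ and false for exponents below $1/3$. Every non-superreflexive space is the range space of such a mapping which, near some interior point, has no $\alpha$-Hölder selection for any $\alpha>1/3$. On the other hand, there is a reflexive, non-superreflexive space in which all such mappings have local selections that are $\alpha$-Hölder for every $\alpha<1/3$. The exponent $1/3$ itself is left open. The selections come from a bounded uniformly monotone operator on the unit ball. They are applied to the stability of approximate strong solutions of a set-valued vector optimization problem.

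**Keywords.** Convex set-valued mappings, Hölder selections, Monotone operators, Superreflexivity, Set-valued vector optimization.

## 1 Introduction

Selections enter set-valued convex analysis through its qualification conditions. A set-valued mapping is *connected* at a point if it has a local selection which is continuous at that point. Under this condition, Echchaabaoui and Laghdir [1] proved the sum rule

$$\partial^s_\varepsilon(G_1+G_2)(\bar x,\bar u+\bar v)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\in K\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\partial^s_{\varepsilon_1}G_1(\bar x,\bar u)+\partial^s_{\varepsilon_2}G_2(\bar x,\bar v)\tag{1.1}$$

for $K$-convex mappings with values in a normal order complete lattice, and they deduced optimality conditions for approximate strong solutions. Stability estimates for such solutions call for more, namely a selection with a modulus of continuity on a whole neighborhood. It is therefore natural to ask which range spaces provide one.

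Let $G:X\rightrightarrows Y$ have closed convex graph, where $X$ and $Y$ are Banach spaces, and let $x_0\in\operatorname{int}(\operatorname{dom}G)$. Borwein and Dontchev [2, 3] obtained a local selection which is continuous, and calm at $x_0$. For inverses of linear surjections, Messerschmidt [4] obtained selections which are pointwise Lipschitz on a dense set, while Kalton [5] showed that uniform continuity on the unit ball can fail.

The standard way to get a modulus is to use uniform convexity. If the norm of $Y$ has modulus of convexity of power type $q$, then the point $s(A)$ of least norm in a closed convex subset $A$ of the unit ball satisfies

$$\|s(A)-s(A')\|\le c\,d_H(A,A')^{1/q},\tag{1.2}$$

where $d_H$ is the Hausdorff distance (see [6, 7]). By Pisier's renorming theorem [8], this gives Hölder selections in every superreflexive space. Skaletskii obtained uniformly continuous selections under uniform normal structure (see [7]), but we know of no non-superreflexive space to which his result applies.

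Our objective is to decide whether superreflexivity is needed. The answer depends on the exponent.

**(A)** If $Y$ is not superreflexive, there are a separable Banach space $X$ and a mapping $G:X\rightrightarrows Y$ with closed convex graph, whose domain is the unit ball, and which has no $\alpha$-Hölder selection near $0$ for any $\alpha>1/3$ (Theorem 3.3).

**(B)** There is a separable reflexive space $Y$ which is not superreflexive, and in which one can choose a point $s(A)$ in every nonempty closed convex subset $A$ of the unit ball so that

$$\|s(A)-s(A')\|\le c\,t^{1/3}\Big(\log\frac{16}{t}\Big)^{2/3},\qquad t=d_H(A,A').\tag{1.3}$$

Consequently, near each interior point of its domain, every mapping with closed convex graph from a Banach space into $Y$ has a selection which is $\alpha$-Hölder for all $\alpha<1/3$ (Corollary 3.1).

The proof of (B) replaces the minimization of the norm by a variational inequality. This leads to a third statement.

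**(C)** Suppose that a bounded mapping $T$ from the unit ball of $Y$ into $Y^*$ satisfies $\langle Ty-Ty',y-y'\rangle\ge\|y-y'\|^q$. If $q<3$, then $Y$ is superreflexive. For every $q>3$, this conclusion is false (Corollary 3.2).

There is no such threshold for subdifferentials, since a bounded uniformly convex function on the ball always forces superreflexivity [9]. We do not decide the endpoint cases $\alpha=1/3$ and $q=3$.

Several earlier ideas are used. The space in (B) is a sum of finite-dimensional versions of an interpolation space of Pisier and Xu [10]. The operator comes from a saddle function, as in Rockafellar [11], and its simplest model is related to Lehmann's two-sample statistic [12]. Hölder stability of strongly monotone variational inequalities is classical [13]. The proof of (A) draws on Ball's use of Markov chains in extension problems [14], on Kalton's use of Ramsey's theorem for interlacing sets [15], and on the driftless random homeomorphisms of the line studied in [16].

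The rest of the paper has three parts. Section 2 collects notation and known results. Section 3 proves (A), (B) and (C). Section 4 treats a perturbed set-valued optimization problem.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, and $B_Y$ is the closed unit ball of $Y$. The letter $c$ denotes a positive constant. A mapping $G:X\rightrightarrows Y$ is *closed convex* if its graph $\operatorname{gr}G$ is closed and convex. A *selection* of $G$ on a set $O$ is a mapping $g:O\to Y$ with $g(x)\in G(x)$ for all $x\in O$.

**Definition 2.1.** Let $0<\alpha\le1$. The mapping $G$ is said to be

1) connected at $x_0$, if it has a selection on a neighborhood of $x_0$ which is continuous at $x_0$;
2) $\alpha$-Hölder connected at $x_0$, if it has a selection $g$ on a neighborhood of $x_0$ satisfying $\|g(x)-g(x')\|\le c\|x-x'\|^\alpha$ there.

We need the following form of the Robinson–Ursescu theorem.

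**Theorem 2.1.** [17] *Let $G$ be closed convex, $x_0\in\operatorname{int}(\operatorname{dom}G)$ and $y_0\in G(x_0)$. There is $r>0$ such that $G(x)\cap(y_0+B_Y)\neq\emptyset$ whenever $\|x-x_0\|\le2r$.*

The next two lemmas are also known. We include their short proofs.

**Lemma 2.1.** *If $\operatorname{gr}G$ is convex and $\emptyset\ne G(x)\subseteq B_Y$ for $x\in2rB_X$, then $d_H(G(x),G(x'))\le2\|x-x'\|/r$ for $x,x'\in rB_X$.*

*Proof.* Let $t=\|x-x'\|>0$ and $x''=x'+r(x'-x)/t$. If $y\in G(x)$ and $y''\in G(x'')$, then $(ry+ty'')/(r+t)$ belongs to $G(x')$ and is within $2t/r$ of $y$. □

A mapping $T:A\to Y^*$, with $A\subseteq Y$, is *monotone* if $\langle Ty-Ty',y-y'\rangle\ge0$ for all $y,y'\in A$.

**Lemma 2.2.** [18] *Let $A$ be nonempty, convex and weakly compact, and let $T:A\to Y^*$ be monotone. There is $y\in A$ such that $\langle Ta,a-y\rangle\ge0$ for all $a\in A$.*

*Proof.* For a convex combination $y=\sum_i t_ia_i$ of points $a_1,\dots,a_m\in A$, we have

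$$\sum_it_i\langle Ta_i,a_i-y\rangle=\frac12\sum_{i,j}t_it_j\langle Ta_i-Ta_j,a_i-a_j\rangle\ge0.$$

By the minimax theorem, some point of the convex hull of the $a_i$ satisfies the $m$ required inequalities. We conclude by weak compactness. □

A space is *superreflexive* if it has an equivalent uniformly convex norm. If $Y$ is not superreflexive, neither is any closed subspace of finite codimension. Part (i) of the next theorem is due to James, and part (ii) to Brunel and Sucheston; see also [8, Chapter 11].

**Theorem 2.2.** [19, 20] *(i) Suppose that there is $\theta>0$ such that, for every $n$, there are $y_1,\dots,y_n\in B_Y$ and $y_1^*,\dots,y_n^*\in B_{Y^*}$ with $\langle y_p^*,y_i\rangle=\theta$ for $i\le p$ and $\langle y_p^*,y_i\rangle=0$ for $i>p$. Then $Y$ is not superreflexive.*

*(ii) If $Y$ is not superreflexive, there is a norm $\|\cdot\|_*$ on the space of finitely supported sequences such that:*

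- *it is unchanged when zeros are inserted or deleted;*
- *it does not increase when two consecutive entries are replaced by their sum;*
- *every finite-dimensional subspace embeds linearly into $Y$ with distortion at most $2$.*

## 3 Hölder selection theorems

In this section we first obtain selections from monotone operators. We then treat the two sides of the exponent $1/3$.

### 3.1 Monotone operators

Let $\omega:[0,4]\to[0,\infty)$ be nondecreasing, and consider the following condition on $Y$.

$$(H_\omega)\quad\begin{cases}\text{There is a monotone mapping }T:B_Y\to B_{Y^*}\text{ such that}\\ \|y-y'\|\le\omega\big(\langle Ty-Ty',y-y'\rangle\big)\text{ for all }y,y'\in B_Y.\end{cases}$$

For $q\geq1$, we write $(H_q)$ when this holds with $\omega(t)=ct^{1/q}$ for some $c$. No continuity of $T$ is assumed.

**Theorem 3.1.** *Suppose that $Y$ satisfies $(H_\omega)$.*

*(i) One can choose a point $s(A)$ in every nonempty weakly compact convex set $A\subseteq B_Y$ so that*

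$$\|s(A)-s(A')\|\le3\omega(2t)+2t,\qquad t=d_H(A,A').$$

*(ii) Suppose also that $Y$ is reflexive. Let $G:X\rightrightarrows Y$ be closed convex, $x_0\in\operatorname{int}(\operatorname{dom}G)$ and $y_0\in G(x_0)$. Then there are $r>0$ and a selection $g$ of $G$ on $x_0+rB_X$ such that $g(x_0)=y_0$ and*

$$\|g(x)-g(x')\|\le3\omega(2t)+2t,\qquad t=\min\{2,\,5\|x-x'\|/r\}.$$

*Proof.* (i) Let $s(A)$ be a point given by Lemma 2.2. Put $y=s(A)$ and $y'=s(A')$. Choose $e,e'$ of norm at most $t$ with $y'+e\in A$ and $y+e'\in A'$, and set

$$a=\tfrac13(2y+y'+e)\in A,\qquad a'=\tfrac13(2y'+y+e')\in A'.$$

Then $a'-a=\frac13(y'-y+e'-e)$, and this vector differs from $a-y$ by $\frac13(e'-2e)$. Since $\langle Ta,a-y\rangle\ge0$, we get $\langle Ta,a'-a\rangle\ge-t$. Similarly, $\langle Ta',a-a'\rangle\ge-t$. Hence $\langle Ta-Ta',a-a'\rangle\le2t$, and

$$\|y-y'\|\le3\|a-a'\|+2t\le3\omega(2t)+2t.$$

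(ii) We may assume that $x_0=0$ and $y_0=0$. Take $r$ from Theorem 2.1 and put $G_1(x)=G(x)\cap B_Y$. On $rB_X$, define

$$G_2(0)=\{0\},\qquad G_2(x)=\frac{\|x\|}r\,G_1\Big(\frac{rx}{\|x\|}\Big)\quad(x\ne0).$$

These sets are nonempty, convex and weakly compact. Since $0\in G(0)$, we have $G_2(x)\subseteq G(x)\cap B_Y$. Lemma 2.1 gives

$$d_H(G_2(x),G_2(x'))\le\frac{\|x-x'\|}r+\frac{2\|x'\|}r\,\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le\frac{5\|x-x'\|}r,$$

and the last bound is obvious if $x$ or $x'$ is $0$. It remains to take $g(x)=s(G_2(x))$. □

The following example shows where the exponent comes from.

**Example 3.1.** Let $u,v$ be continuous distribution functions on $[0,1]$. Integration by parts gives

$$-\int(u^2-v^2)\,d(u-v)=\frac12\int(u-v)^2\,d(u+v)\ge\frac12\int(u-v)^2\,|d(u-v)|\ge\frac13\|u-v\|_\infty^3.$$

Thus the mapping which sends the measure $du$ to the function $-u^2$ is uniformly monotone, with power $3$, for the uniform distance between distribution functions. In the next subsection we obtain a similar estimate on the whole unit ball of a Banach space.

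### 3.2 Exponents below 1/3

We identify $\mathbb R^n$ with the sequences $(x(i))_{i\in\mathbb Z}$ which vanish outside $\{1,\dots,n\}$, and we put

$$V(x)=\sum_{i\in\mathbb Z}|x(i+1)-x(i)|,\qquad x^\sharp(i)=|x(i+1)-x(i)|+|x(i)-x(i-1)|.$$

Note that $2\|x\|_\infty\le V(x)\le2n\|x\|_\infty$. Let $Y_n$ be $\mathbb R^n$ with the norm

$$\|y\|_n=\min_{y=x_0+\dots+x_n}\ \max\Big\{\max_j2^j\|x_j\|_\infty,\ \sum_j4^{-j}V(x_j)\Big\}.$$

It follows from the definition that

$$\tfrac12\|y\|_\infty\le\|y\|_n\le V(y).\tag{3.1}$$

**Lemma 3.1.** *Let $y=\sum_{j\in\mathbb Z}x_j$ be a finite sum in $\mathbb R^n$. If $2^j\|x_j\|_\infty\le a$ for all $j$ and $\sum_j4^{-j}V(x_j)\le b$, then $\|y\|_n^3\le64a^2b$.*

*Proof.* We may assume that $a,b>0$. Put $\rho=(a^2b)^{1/3}$. Shifting the index by $h\in\mathbb Z$ replaces $(a,b)$ by $(2^{-h}a,4^hb)$ and preserves $\rho$. So we may assume that $\rho\le a<2\rho$, and then $b\le\rho$.

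Collect the terms with $j\le0$ into one term of index $0$. This does not increase $\sum_j4^{-j}V(x_j)$, and the new term has uniform norm at most $\rho/2$. Next, collect the terms with $j\ge n$ into one term $\tilde x$ of index $n$. Then $2^n\|\tilde x\|_\infty\le4\rho$ and $4^{-n}V(\tilde x)\le8n8^{-n}\rho\le\rho$. Hence $\|y\|_n\le4\rho$. □

**Lemma 3.2.** *Let $d_0,\dots,d_n\in\mathbb R^n$ satisfy $2^j\|d_j\|_\infty\le a$ for all $j$ and $\sum_j4^{-j}V(d_j)\le a$. Put $\mathcal E=\sum_{j,i}d_j(i)^2d_j^\sharp(i)$. Then, for every integer $L\ge1$,*

$$\Big\|\sum_jd_j\Big\|_n^3\le256\,(L^2\mathcal E+4^{-L}a^3).$$

*Proof.* By homogeneity, we may take $a=1$. Let $\chi_l$ be the nearest point mapping of $\mathbb R$ onto $[-2^{-l},2^{-l}]$, and let $\psi_l=\chi_l-\chi_{l+1}$. Applying these functions coordinatewise, we have

$$d_j=\chi_{j+L}(d_j)+\sum_{l=j}^{j+L-1}\psi_l(d_j).\tag{3.2}$$

The function $\psi_l$ is bounded by $2^{-l-1}$. Its derivative is $1$ where $2^{-l-1}<|t|<2^{-l}$, and is $0$ almost everywhere else. Therefore

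$$\sum_l4^{-l}|\psi_l(t)-\psi_l(t')|\le\Big|\int_t^{t'}4\tau^2\,d\tau\Big|\le4(t^2+t'^2)|t-t'|.$$

Summing over consecutive coordinates gives $\sum_{j,l}4^{-l}V(\psi_l(d_j))\le4\mathcal E$.

Let $x_l$ be the sum of the $\psi_l(d_j)$ with $l-L<j\le l$. Then $2^l\|x_l\|_\infty\le L/2$ and $\sum_l4^{-l}V(x_l)\le4\mathcal E$. By Lemma 3.1,

$$\Big\|\sum_lx_l\Big\|_n^3\le64L^2\mathcal E.$$

Now give $\chi_{j+L}(d_j)$ the index $j+L$. Since truncation does not increase $V$, Lemma 3.1 applies with $a=1$ and $b=4^{-L}$, and yields

$$\Big\|\sum_j\chi_{j+L}(d_j)\Big\|_n^3\le64\cdot4^{-L}.$$

The result follows from (3.2) and the inequality $(u+v)^3\le4(u^3+v^3)$ for $u,v\ge0$. □

We can now state the main result of this subsection.

**Theorem 3.2.** *The space $Y=\big(\bigoplus_{n\ge1}Y_n\big)_{\ell_3}$ is separable and reflexive, but not superreflexive. It satisfies $(H_\omega)$ with*

$$\omega(t)=c\,t^{1/3}\Big(\log\frac{32}t\Big)^{2/3},\qquad\omega(0)=0.$$

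*In particular, it satisfies $(H_q)$ for every $q>3$.*

*Proof.* An $\ell_3$-sum of a sequence of finite-dimensional spaces is separable and reflexive. By (3.1), the vectors $y_i=\frac12\mathbf 1_{\{i,\dots,n\}}\in Y_n$ and the functionals $y\mapsto\frac12y(p)$ satisfy the hypothesis of Theorem 2.2 (i) with $\theta=1/4$. So $Y$ is not superreflexive. We construct $T$ in two steps.

*Step 1: a monotone operator on decompositions.* Let $E_n$ be the space of families $z=(x_j,m_j)_{j=0}^n$, with $x_j,m_j\in\mathbb R^n$, under the norm

$$\|z\|=\max\Big\{\max_j2^j\|x_j\|_\infty,\ \sum_j4^{-j}V(x_j),\ \sum_j4^{-j}\|m_j\|_1\Big\}.$$

Put $Qz=\sum_jx_j$, so that $\|Qz\|_n\le\|z\|$. Call $z$ *admissible* if $m_j(i)\ge x_j^\sharp(i)$ for all $j$ and $1\le i\le n$. The admissible families form a closed convex cone. Taking $m_j(i)=x_j^\sharp(i)$, we see that every $y\in Y_n$ equals $Qz$ for an admissible $z$ with $\|z\|\le2\|y\|_n$.

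Define $\Psi:E_n\to E_n^*$ by

$$\langle\Psi z,z'\rangle=\sum_{j,i}\Big(2x_j(i)m_j(i)x'_j(i)-x_j(i)^2m'_j(i)\Big).$$

Then $|\langle\Psi z,z'\rangle|\le3\|z\|^2\|z'\|$. For real numbers we have the identity

$$2(xm-x'm')(x-x')-(x^2-x'^2)(m-m')=(x-x')^2(m+m').$$

Hence, if $z,z'$ are admissible and $d_j=x_j-x'_j$, then

$$\langle\Psi z-\Psi z',z-z'\rangle=\sum_{j,i}d_j(i)^2\big(m_j(i)+m'_j(i)\big)\ge\sum_{j,i}d_j(i)^2d_j^\sharp(i).\tag{3.3}$$

Let $E=(\bigoplus_nE_n)_{\ell_3}$, and let $Q:E\to Y$ and $\Psi:E\to E^*$ act componentwise. By Hölder's inequality, we still have $\|\Psi z\|\le3\|z\|^2$. Let $C$ be the set of $z\in4B_E$ all of whose components are admissible. This set is convex and weakly compact, and $Q(C)\supseteq2B_Y$.

By (3.3), $\Psi$ is monotone on $C$. We apply Lemma 3.2 to each component, with $a$ the norm of the corresponding component of $z-z'$, and sum over $n$. Since $\|z-z'\|^3\le512$, this gives

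$$\|Qz-Qz'\|^3\le256\Big(L^2\langle\Psi z-\Psi z',z-z'\rangle+512\cdot4^{-L}\Big),\qquad z,z'\in C,\ L\ge1.\tag{3.4}$$

*Step 2: passage to $Y$.* Fix $y\in B_Y$ and put $C_y=\{z\in C:Qz=y\}$. By Lemma 2.2, there is $z_y\in C_y$ with $\langle\Psi a,a-z_y\rangle\ge0$ for all $a\in C_y$. Taking $a=z_y+\tau(z-z_y)$, dividing by $\tau$ and letting $\tau\downarrow0$, we obtain

$$\langle\Psi z_y,z-z_y\rangle\ge0,\qquad\forall z\in C_y.$$

Consider the convex function

$$v(w)=\inf\{\langle\Psi z_y,z\rangle:\ z\in C,\ Qz=w\},\qquad w\in Q(C).$$

We have $v(y)=\langle\Psi z_y,z_y\rangle$ and $|v|\le192$. Since $y+B_Y\subseteq Q(C)$, the function $v$ has a subgradient at $y$, of norm at most $384$. Write this subgradient as $384\,Ty$. Then $Ty\in B_{Y^*}$ and

$$384\,\langle Ty,Qz-y\rangle\le\langle\Psi z_y,z-z_y\rangle,\qquad\forall z\in C.$$

We take $z=z_{y'}$, interchange $y$ and $y'$, and add. With $t=\langle Ty-Ty',y-y'\rangle$, this gives

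$$384\,t\ge\langle\Psi z_y-\Psi z_{y'},z_y-z_{y'}\rangle\ge0.$$

Thus $T$ is monotone, and (3.4) yields $\|y-y'\|^3\le c(L^2t+4^{-L})$ for every $L\geq1$. If $t>0$, take $L=\lceil\log(32/t)\rceil$; if $t=0$, let $L\to\infty$. Finally, $\omega$ is nondecreasing on $[0,4]$, because $\log(32/t)\ge2$ there. The proof is complete. □

**Corollary 3.1.** *Let $Y$ be the space of Theorem 3.2.*

*(i) One can choose a point $s(A)$ in every nonempty closed convex set $A\subseteq B_Y$ so that (1.3) holds.*

*(ii) If $G:X\rightrightarrows Y$ is closed convex, $x_0\in\operatorname{int}(\operatorname{dom}G)$ and $y_0\in G(x_0)$, then $G$ has a local selection through $(x_0,y_0)$ which is $\alpha$-Hölder for every $\alpha<1/3$.*

*(iii) Every bounded linear surjection from a closed subspace of $Y$ onto $X$ has a right inverse on $B_X$ which is $\alpha$-Hölder for every $\alpha<1/3$.*

*Proof.* Assertions (i) and (ii) follow from Theorems 3.1 and 3.2. For (iii), apply (ii) to the inverse of the surjection at $(0,0)$ and rescale. □

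### 3.3 Exponents above 1/3

For integers $N,n\ge1$, let $W=(\mathbb R^n)^N$. For $\mu=(\mu_b)_{b=1}^N\in W$, put $\mu_b[p]=\mu_b(1)+\dots+\mu_b(p)$ and

$$|\mu|_1=\max_b\|\mu_b\|_1,\qquad|\mu|_0=\frac1N\sum_b\max_{1\le p\le n}|\mu_b[p]|.$$

Clearly $|\mu|_0\le|\mu|_1$.

**Lemma 3.3.** *If $Y$ is not superreflexive, then for all $N,n$ there is a linear mapping $U:W\to Y$ such that*

$$\tfrac1{16}|\mu|_0\le\|U\mu\|\le|\mu|_1,\qquad\forall\mu\in W.$$

*Proof.* Take $\|\cdot\|_*$ from Theorem 2.2 (ii), and for $a\in\mathbb R^N$ put

$$\nu(a)=\|(a_1,-a_1,\dots,a_N,-a_N)\|_*,\qquad\nu_0=\nu(1,\dots,1).$$

The number $\nu(a)$ depends only on the ordered list of nonzero entries of $a$, and it does not increase when an entry is replaced by $0$. Splitting $a$ into two parts, we see that a change of signs, or a cyclic shift, multiplies $\nu$ by at most $2$. Averaging the cyclic shifts of $(|a_b|)_b$ therefore gives

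$$\frac{\nu_0}N\sum_b|a_b|\le4\nu(a).$$

Let $U_0\mu$ be the concatenation of the $N$ strings $(\mu_b(1),\dots,\mu_b(n),-\mu_b[n])$. In the $b$-th string, merge the first $p_b$ entries, and merge the remaining entries. This shows that $\|U_0\mu\|_*\ge\nu\big((\mu_b[p_b])_b\big)$. Hence $\|U_0\mu\|_*\ge\nu_0|\mu|_0/4$.

At an extreme point of the $|\cdot|_1$-ball, each $\mu_b$ is a signed coordinate vector, so $\|U_0\mu\|_*=\nu(\pm1,\dots,\pm1)\le2\nu_0$. It remains to compose $U_0/(2\nu_0)$ with an embedding into $Y$ of norm at most $1$ and distortion at most $2$. □

Let $\Phi$ be the finite set of functionals $\mu\mapsto\frac1N\sum_b\pm\mu_b[p_b]$. We regard $W$ as a subspace of $\ell_\infty(\Phi)$, so that $\|\mu\|_\infty=|\mu|_0$. For $\delta>0$, put

$$B(\delta)=\{x\in\ell_\infty(\Phi):\ \|x-\mu\|_\infty\le\delta\text{ for some }\mu\in W\text{ with }|\mu|_1\le1\}.$$

The following lemma is the main step in the proof of (A).

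**Lemma 3.4.** *Let $0<\delta\le1/16$, $M\ge1$ and $\alpha>1/3$. There are $N,n$ for which no mapping $\sigma:B(\delta)\to W$ satisfies, for all $x,x'\in B(\delta)$,*

$$|\sigma(x)|_1\le M,\qquad\|\sigma(x)-x\|_\infty\le\tfrac1{16},\qquad|\sigma(x)-\sigma(x')|_0\le M\|x-x'\|_\infty^\alpha.\tag{3.5}$$

*Proof.* Fix an integer $\kappa\ge8/\delta$. Since $3\alpha>1$, there is an integer $\ell\ge2$ such that $k=\kappa\ell$ and $\eta=6/\ell^3$ satisfy $M\eta^\alpha<1/(4k)$. Choose $0<\gamma<1/100$ and an integer $D\ge3$ such that

$$M\eta^\alpha+6M\gamma+\frac{2kM}{\sqrt D}<\frac1{4k}.\tag{3.6}$$

Put $R=\lceil2/\eta\rceil$. The integers $N$ and $n$ will be chosen in Steps 2 and 3, independently of $\sigma$.

*Step 1: random homeomorphisms.* For $j\in\mathbb Z$, let $f_j$ be the increasing homeomorphism of $\mathbb R$ which is the identity outside $(j-1,j+2)$, is affine on $[j-1,j+1]$ and on $[j+1,j+2]$, and satisfies

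$$f_j(j+1)=j.$$

The function $f_j(t)+f_j^{-1}(t)-2t$ is affine between consecutive integers. It equals $1/2$ at $j$, equals $-1/2$ at $j+1$, and vanishes at all other integers. Its sum over $j\in\mathbb Z$ is therefore zero.

Let $f$ be uniformly distributed in $\mathcal F=\{f_j,f_j^{-1}:1\le j\le k-1\}$. Each $f_j^{\pm1}$ moves points by at most $1$, and a given point is moved for at most three values of $j$. It follows that

$$\mathbb E f(t)=t,\qquad\mathbb E(f(t)-t)^2\le6/k,\qquad\forall t\in[2,k-1].$$

Let $\Lambda$ be a composition of $d$ independent copies of $f$. Take $t\in\{2\ell,3\ell,\dots,(\kappa-2)\ell\}$, and stop the sequence of its successive images when it first reaches distance at least $\ell$ from $t$. The stopped sequence is a martingale of variance at most $6d/k$. By Chebyshev's inequality,

$$\mathbb P(|\Lambda(t)-t|\ge\ell)\le\frac{6d}{k\ell^2}.$$

So, outside an event of probability at most $\eta d$, each of these points moves by less than $\ell$. Since $\Lambda$ is increasing and fixes $0$ and $k+1$, every point of $[0,k+1]$ then moves by at most $4\ell$.

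Let $\Delta(\Lambda)$ be the uniform distance between the distribution functions of the uniform measures on $\{1,\dots,k\}$ and on $\{\Lambda(1),\dots,\Lambda(k)\}$. We have proved that

$$\mathbb E\,\Delta(\Lambda)\le\frac{4\ell}k+\eta d\le\frac\delta2+\eta d.\tag{3.7}$$

*Step 2: labelled trees.* Consider the $D$-regular tree, with root $o$ and distance $d(\cdot,\cdot)$. A *labelling* $\lambda$ assigns an element $\lambda_b(u,v)\in\mathcal F$ to each oriented edge $(u,v)$ and each $b\le N$, with $\lambda_b(v,u)=\lambda_b(u,v)^{-1}$. We choose the labels uniformly, and independently for different $b$ and different unoriented edges. The law of $\lambda$ is invariant under all automorphisms of the tree.

If $o,u_1,\dots,u_d=u$ is the path from $o$ to $u$, put

$$\Lambda_{b,u}=\lambda_b(o,u_1)\circ\lambda_b(u_1,u_2)\circ\dots\circ\lambda_b(u_{d-1},u),$$

with $\Lambda_{b,o}$ the identity. Call $\lambda$ *good* if

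$$\frac1N\sum_b\Delta(\Lambda_{b,u})\le\delta+\eta\,d(o,u)\quad\text{whenever }d(o,u)\le R.$$

By (3.7) and the law of large numbers, we can fix $N$ so that $\lambda$ is good with probability at least $1-\gamma$.

The *markers* of $u$ are the pairs $(b,\Lambda_{b,u}(i))$ with $b\le N$ and $1\le i\le k$. Let $P_R(\lambda)$ be the set of markers of all vertices within distance $R$ of $o$, ordered lexicographically. A *placement* is a strictly increasing mapping $\pi:P_R(\lambda)\to\{1,\dots,n\}$.

Given $\lambda$ and $\pi$, define $\mu^u\in W$ by letting $\mu^u_b$ be the uniform probability vector on the $k$ points $\pi(b,\Lambda_{b,u}(i))$. Then

$$|\mu^u|_1=1,\qquad|\mu^u-\mu^o|_0=\frac1N\sum_b\Delta(\Lambda_{b,u}).$$

Define $x=x(\lambda,\pi)\in\ell_\infty(\Phi)$ by

$$x(\varphi)=\max_{d(o,u)\le R}\big(\varphi(\mu^u)-\eta\,d(o,u)\big).\tag{3.8}$$

If $\lambda$ is good, then $\|x-\mu^o\|_\infty\le\delta$, and so $x\in B(\delta)$.

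*Step 3: removing the dependence on the placement.* Suppose that $\sigma$ satisfies (3.5). For good $\lambda$, put

$$h_{b,i}(\lambda,\pi)=\sigma(x(\lambda,\pi))_b[\pi(b,i)]\in[-M,M],\qquad b\le N,\ 1\le i\le k.$$

These numbers depend on $\lambda$ only through its restriction to the ball of radius $R$, and there are finitely many such restrictions. For each of them, a placement is determined by its range. Partition $[-M,M]^{Nk}$ into finitely many cubes of side at most $\gamma$, and color the range of $\pi$ by the cube containing $h(\lambda,\pi)$.

We apply Ramsey's theorem once for each good restriction. If $n$ is large enough in terms of $k,N,D,R,M,\gamma$, we obtain a set $I\subseteq\{1,\dots,n\}$ with $|I|\ge\max_\lambda|P_{R+1}(\lambda)|$, and numbers $h_{b,i}(\lambda)\in[-M,M]$ depending only on the restriction, such that

$$|h_{b,i}(\lambda,\pi)-h_{b,i}(\lambda)|\le\gamma\tag{3.9}$$

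for all good $\lambda$ and all placements with range in $I$. If $\lambda$ is not good, put $h_{b,i}(\lambda)=0$.

For good $\lambda$ we have $|\sigma(x)-\mu^o|_0\le1/16+\delta\le1/8$, and $\mu^o_b[\pi(b,i)]=i/k$. Consequently,

$$\mathbb E\,\frac1N\sum_b\big(h_{b,k}(\lambda)-h_{b,1}(\lambda)\big)\ge(1-\gamma)\Big(1-\frac1k-\frac14-2\gamma\Big)\ge\frac12.\tag{3.10}$$

*Step 4: moving the root.* Let $v$ be a neighbor of $o$, and let $\theta$ be an automorphism of the tree which interchanges $o$ and $v$. Put $\lambda'_b(u,u')=\lambda_b(\theta u,\theta u')$. The compositions associated with $\lambda'$ are $\Lambda'_{b,u}=\Lambda_{b,v}^{-1}\circ\Lambda_{b,\theta u}$.

Choose a strictly increasing mapping $\pi:P_{R+1}(\lambda)\to I$. Its restriction is a placement for $\lambda$, and

$$\pi'(b,t)=\pi(b,\Lambda_{b,v}(t))$$

is a placement for $\lambda'$. The vector attached to $u$ by $(\lambda',\pi')$ is $\mu^{\theta u}$. Hence $x'=x(\lambda',\pi')$ is given by

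$$x'(\varphi)=\max_{d(v,u)\le R}\big(\varphi(\mu^u)-\eta\,d(v,u)\big).$$

Since $|\varphi(\mu^u)|\le1$ and $\eta R\ge2$, this maximum and the one in (3.8) may both be taken over all $u$ with $d(o,u)\le R+1$. It follows that $\|x-x'\|_\infty\le\eta$.

Suppose that $\lambda$ and $\lambda'$ are both good, so that $|\sigma(x)-\sigma(x')|_0\le M\eta^\alpha$. If $\lambda_b(o,v)=f_j$, then $\pi'(b,j+1)=\pi(b,j)$, and therefore

$$h_{b,j+1}(\lambda',\pi')-h_{b,j}(\lambda,\pi)=\big(\sigma(x')-\sigma(x)\big)_b[\pi(b,j)].$$

By (3.9), the quantity

$$\Gamma_v=\frac1N\sum_b\sum_{j=1}^{k-1}\mathbf 1_{\{\lambda_b(o,v)=f_j\}}\big(h_{b,j+1}(\lambda')-h_{b,j}(\lambda)\big)$$

is then at most $M\eta^\alpha+2\gamma$. On the remaining event, which has probability at most $2\gamma$, it is at most $2M$. Thus

$$\mathbb E\,\Gamma_v\le M\eta^\alpha+6M\gamma.\tag{3.11}$$

On the other hand, $\lambda'$ has the same law as $\lambda$, and $\lambda'_b(o,v)=\lambda_b(o,v)^{-1}$. Hence

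$$\mathbb E\,\Gamma_v=\mathbb E\,\frac1N\sum_b\sum_{j=1}^{k-1}\Big(\mathbf 1_{\{\lambda_b(o,v)=f_j^{-1}\}}h_{b,j+1}(\lambda)-\mathbf 1_{\{\lambda_b(o,v)=f_j\}}h_{b,j}(\lambda)\Big).$$

We average this identity over the $D$ neighbors $v$ of $o$. Each indicator becomes an empirical frequency, whose expected distance from $1/(2k-2)$ is at most $D^{-1/2}$. When these frequencies are replaced by $1/(2k-2)$, the sum over $j$ telescopes. By (3.10),

$$\frac1D\sum_v\mathbb E\,\Gamma_v\ge\frac1{2(2k-2)}-\frac{2kM}{\sqrt D}\ge\frac1{4k}-\frac{2kM}{\sqrt D}.$$

Together with (3.11), this contradicts (3.6). □

**Theorem 3.3.** *Suppose that $Y$ is not superreflexive. There are a separable Banach space $X$ and a closed convex mapping $G:X\rightrightarrows Y$ such that:*

*(i) $\operatorname{dom}G=B_X$, and all values of $G$ lie in one compact subset of $B_Y$;*

*(ii) $G$ is not $\alpha$-Hölder connected at $0$ for any $\alpha>1/3$.*

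*Proof.* For $m\ge1$, apply Lemma 3.4 with

$$\delta_m=\frac1{16m},\qquad M_m=4^m,\qquad\alpha_m=\frac13+\frac1m.$$

Let $W_m\subseteq\ell_\infty(\Phi_m)$ and $B_m=B(\delta_m)$ be the resulting objects. Let $X_m$ be $\ell_\infty(\Phi_m)$, renormed so that $B_m$ is its unit ball. Then $\|x\|_{X_m}\le\|x\|_\infty/\delta_m$. Let $X$ be the $c_0$-sum of the spaces $X_m$.

We choose mappings $U_m:W_m\to Y$ as in Lemma 3.3, by induction. Once $U_1,\dots,U_m$ are chosen, take finitely many functionals in $B_{Y^*}$ which norm $U_1W_1+\dots+U_mW_m$ up to a factor $2$, and require all later ranges to lie in their kernels. This is possible because closed subspaces of finite codimension are not superreflexive. For every convergent series $y=\sum_ly_l$ with $y_l\in U_lW_l$, we then have $\|y_1+\dots+y_m\|\le2\|y\|$, and so

$$\|y_m\|\le4\|y\|.\tag{3.12}$$

For $x=(x_m)\in X$, define

$$G(x)=\Big\{\sum_m2^{-m}U_m\mu_m:\ \mu_m\in W_m,\ |\mu_m|_1\le1,\ \|x_m-\mu_m\|_\infty\le\delta_m\text{ for all }m\Big\}.$$

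The graph of $G$ is convex, and $\operatorname{dom}G=B_X$. The product of the $|\cdot|_1$-balls is compact, and the sum of the series is continuous on it. Hence the graph is closed, and (i) holds.

Suppose that $g$ is a selection of $G$ on $rB_X$ with $\|g(x)-g(x')\|\le c\|x-x'\|^\alpha$, where $1/3<\alpha\le1$. Take $m\ge\max\{2,1/r\}$ with $\alpha_m\le\alpha$. For $x\in B_m\subseteq X$, write

$$g(x/m)=\sum_l2^{-l}U_l\mu_l(x).$$

This representation is unique by (3.12). Put $\sigma(x)=m\mu_m(x)$. Then $|\sigma(x)|_1\le m$ and $\|\sigma(x)-x\|_\infty\le m\delta_m=1/16$.

For $x,x'\in B_m$, we have $\|(x-x')/m\|_X\le\min\{1,16\|x-x'\|_\infty\}$. So Lemma 3.3 and (3.12) give

$$|\sigma(x)-\sigma(x')|_0\le64\,m2^m\|g(x/m)-g(x'/m)\|\le1024\,c\,m2^m\|x-x'\|_\infty^{\alpha_m}.$$

For large $m$, the mapping $\sigma$ therefore satisfies (3.5) with $M=4^m$ and exponent $\alpha_m$. This is a contradiction. □

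**Corollary 3.2.** *If a Banach space satisfies $(H_q)$ for some $q<3$, then it is superreflexive. There is a non-superreflexive space which satisfies $(H_q)$ for all $q>3$.*

*Proof.* Suppose that $Y$ satisfies $(H_q)$ with $q<3$ and is not superreflexive. The mapping $G$ of Theorem 3.3 has compact convex values in $B_Y$, and it is Lipschitz on $\frac12B_X$ by Lemma 2.1. By Theorem 3.1 (i), $x\mapsto s(G(x))$ is a $1/q$-Hölder selection there, which is impossible. The second assertion is contained in Theorem 3.2. □

**Remark 3.1.** Exponents above $1/3$ do occur in infinite dimensions. For instance, (1.2) gives the exponent $1/\max\{2,p\}$ in $L_p$ for $1<p<3$. We do not know whether the logarithm in (1.3) can be removed in some non-superreflexive space.

## 4 Application to a vector set optimization problem

In this section $Y$ is the decision space and $X$ is a space of parameters. Let $Z$ be a Hausdorff locally convex space, ordered by a closed convex pointed cone $K$ with nonempty interior. Consider the family of problems

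$$(\mathrm P_x)\quad\begin{cases}\operatorname{Min}\ F(y),\\ y\in S(x),\end{cases}$$

where $F:Y\rightrightarrows Z$ and $S:X\rightrightarrows Y$. The mapping $F$ is *$K$-convex* if $y\mapsto F(y)+K$ has convex graph. As in [1], for $\varepsilon\in K$, a pair $(\bar y,\bar z)\in\operatorname{gr}F$ with $\bar y\in S(x)$ is a *strong $\varepsilon$-minimum solution* of $(\mathrm P_x)$ if

$$\bar z\le_Kz+\varepsilon,\qquad\forall y\in S(x),\ \forall z\in F(y).$$

**Theorem 4.1.** *Let $\varepsilon_0\in K$, let $(\bar y,\bar z)$ be a strong $\varepsilon_0$-minimum solution of $(\mathrm P_0)$, and let $\varepsilon\in\varepsilon_0+\operatorname{int}K$. Suppose that $Y$ is reflexive and satisfies $(H_q)$, and that the following qualification condition holds.*

$$(\mathrm{CQ})\quad\begin{cases}S\text{ is closed convex and }0\in\operatorname{int}(\operatorname{dom}S),\\ F\text{ is }K\text{-convex and connected at }\bar y.\end{cases}$$

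*Then there are a neighborhood $O$ of $0$ and a $1/q$-Hölder mapping $g:O\to Y$, with $g(0)=\bar y$, such that for every $x\in O$ the problem $(\mathrm P_x)$ has a strong $\varepsilon$-minimum solution of the form $(g(x),z_x)$.*

*Proof.* Put $e=(\varepsilon-\varepsilon_0)/2\in\operatorname{int}K$. Let $f$ be a local selection of $F$ which is continuous at $\bar y$. Choose $\tau\in(0,1)$ such that

$$\tau(f(\bar y)-\bar z)\in e-\operatorname{int}K,\qquad\tau(\varepsilon_0+e)\le_Ke.$$

For $y$ near $\bar y$, the point $(1-\tau)\bar z+\tau f\big(\bar y+(y-\bar y)/\tau\big)$ belongs both to $F(y)+K$ and to $\bar z+e-K$. Hence $F(y)$ meets $\bar z+e-K$ for all such $y$.

By Theorem 3.1 (ii), $S$ has a $1/q$-Hölder local selection $g$ with $g(0)=\bar y$. For $x$ near $0$, we can therefore choose $z_x\in F(g(x))$ and $z'\in F(g(-x/\tau))$, both in $\bar z+e-K$.

Let $y\in S(x)$ and $z\in F(y)$. The point $\big(y+\tau g(-x/\tau)\big)/(1+\tau)$ belongs to $S(0)$. The $K$-convexity of $F$ and the minimality of $(\bar y,\bar z)$ give

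$$(1+\tau)(\bar z-\varepsilon_0)\le_Kz+\tau z'\le_Kz+\tau(\bar z+e).$$

Thus $\bar z\le_Kz+\varepsilon_0+e$, and so $z_x\le_K\bar z+e\le_Kz+\varepsilon$. □

**Corollary 4.1.** *(i) If $Y$ is the non-superreflexive space of Theorem 3.2, then under $(\mathrm{CQ})$ the conclusion of Theorem 4.1 holds with every Hölder exponent $\alpha<1/3$.*

*(ii) Let $Y$ be a Banach space. If, for every Banach space $X$ and every problem satisfying $(\mathrm{CQ})$, that conclusion holds with some Hölder exponent $\alpha>1/3$, then $Y$ is superreflexive.*

*Proof.* Assertion (i) follows from Theorems 3.2 and 4.1. For (ii), suppose that $Y$ is not superreflexive, and take $F\equiv\{0\}$ and $S=G$, where $G$ is given by Theorem 3.3. Then $(\mathrm{CQ})$ holds, and $g$ would be an $\alpha$-Hölder selection of $G$ near $0$. □

Tab. 1: Notation

| Symbol | Meaning |
|---|---|
| $B_Y$, $d_H$ | Closed unit ball, Hausdorff distance |
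| $(H_\omega)$, $(H_q)$ | Existence of a bounded monotone operator on $B_Y$ with modulus $\omega$, or of power $q$ |
| $s(A)$ | Point selected in the convex set $A$ |
| $V(x)$, $x^\sharp$ | Total and local variation of a finite sequence |
| $\mu_b[p]$ | Partial sum of the $b$-th block of $\mu$ |
| $B(\delta)$ | $\delta$-neighborhood in $\ell_\infty(\Phi)$ of the $\lvert\cdot\rvert_1$-ball of $W$ |
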